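# Generalised Stable Partitions and Stable Allocations in Rank-Sensitive Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the complexity of computing stable structures in many-to-many non-bipartite markets with strict preferences. Glitzner and Manlove showed that a generalised stable partition (GSP) of a Stable Fixtures instance with $n$ agents can be found in $O(n^3)$ time, and suggested that $O(n^2)$ might be achievable. We attain that bound, and give a second one that is often sublinear in the size of the input. Let $K\le n^2$ be the least sum, over stable solutions, of the ranks that agents give their worst partners, where an agent with free capacity is charged for its whole list. Given constant-time access to list entries and ranks, we compute a GSP deterministically in $O(K\log(1+c_{\max}))$ time, where $c_{\max}$ is the largest capacity.

The same algorithm solves the non-bipartite Stable Allocation problem on a simple graph with $m$ edges and real capacities in $O(K\log n)\subseteq O(m\log n)$ arithmetic operations. The $O(m\log n)$ bound of Dean and Munshi required randomisation. Within $O(m)$ time for fixtures, or $O(m\log n)$ operations for allocations, we can also guarantee either minimum regret or an egalitarian cost of at most twice the optimum.

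## 1 Introduction

A matching market without two sides need not have a stable matching. For the Stable Roommates problem (SR), Irving [15] showed how to decide solvability in linear time, and Tan [22] explained every failure through the odd cycles of a *stable partition*. Glitzner and Manlove [12] carried this theory over to the Stable Fixtures problem (SF) of Irving and Scott [16], in which agents have capacities. Their *generalised stable partitions* always exist, certify unsolvability, and lead to stable matchings after capacity changes that Glitzner [11] later proved to be minimum.

Computing the GSP dominates the running time of these applications. The bound in [12, Theorem 4.4], which is also used in [11], is $O(n^3)$. The faster alternative discussed there is the Dean–Munshi algorithm [7] for the more general Stable Allocation problem (SA), which takes $O(m\log n)$ time with high probability.

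A stable solution can be verified by reading each preference list only as far as its owner's worst partner. We show that, up to a logarithmic factor, a solution can be *found* as quickly as the shallowest one can be verified in this way. For SF with bounded capacities, the logarithmic factor disappears.

### 1.1 Contributions

Our algorithms are deterministic. They assume strict preferences on a simple graph and constant-time access to list entries and ranks. For SA, arithmetic operations have unit cost. The parameter $K$, defined formally in Section 2, need not be known in advance.

- We compute a reduced GSP in $O(K\log(1+c_{\max}))$ time, or alternatively in $O(m)$ time. In particular, a stable partition of an SR instance can be found in $O(K)$ time.
- We compute a stable allocation in $O(K\log n)$ time, which both derandomises and sharpens the bound of [7]. For integer capacities, the output is integral whenever an integral stable allocation exists, and otherwise exhibits the odd cycles that prevent this.
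- We find a minimum-regret solution, or a 2-approximate egalitarian solution, in $O(m)$ time for SF and $O(m\log n)$ time for SA.
- For uniformly random complete preferences and capacities at most $c$, our GSP algorithm takes $O(n^{3/2}\sqrt c\,\log(1+c))$ time with high probability.

### 1.2 Structure of the Paper

Section 2 contains definitions and related work. Section 3 describes stable solutions by cutoffs. Section 4 gives the algorithm, leaving one choice open, and Section 5 analyses rules for making that choice. Section 6 proves the running times and the main theorem. Section 7 lists open problems.

## 2 Background

### 2.1 Stable Fixtures and Stable Allocations

**Definition 2.1 (Instances).** An SA *instance* is a simple graph with $n$ agents, $m$ edges and no isolated agents, together with real capacities $c_v>0$ and $u_e>0$. Each agent $v$ strictly ranks its $d_v$ edges, giving $e$ the rank $r_v(e)\in\{1,\dots,d_v\}$. It is an SF *instance* if $u_e=1$ for all $e$ and $c_v\in\{1,\dots,d_v\}$ for all $v$.

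The instances of [12] are the SF instances on complete graphs. We assume that $c_v$, $d_v$, the $r$-th edge of $v$, and the capacity and both ranks of that edge can be read in constant time. The usual preference and ranking arrays provide this.

**Definition 2.2 (Stability).** An *allocation* is a vector $x$ with $0\le x_e\le u_e$ and $\sum_{e\ni v}x_e\le c_v$. Agent $v$ is *saturated* if equality holds. An edge $e$ is *dominated at* its end $v$ if the edges that $v$ ranks at least as highly as $e$ have total value $c_v$. The allocation is *stable* if every edge with $x_e<u_e$ is dominated at one of its ends.

In SF, the integral and half-integral stable allocations are the stable matchings and stable half-matchings.

**Definition 2.3 (Depth, Regret and Cost).** Let $k_v(x)=\max\{r_v(e):x_e>0\}$ if $v$ is saturated, and $k_v(x)=d_v+1$ otherwise. The *depth* of $x$ is $\sum_v k_v(x)$, and $K$ is the least depth of a stable allocation. The *regret* of $x$ is the largest $r_v(e)$ with $x_e>0$. Its *egalitarian cost* is $\sum_v\sum_{e\ni v}r_v(e)x_e$.

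Thus $n\le K\le 2m+n\le n^2$. In SF, $K$ is at most the egalitarian cost of any stable matching that saturates everyone.

### 2.2 Generalised Stable Partitions

Agents are taken to rank themselves last.

**Definition 2.4 (GSP [12]).** A *GSP* of an SF instance is a collection of cyclic permutations of sets of agents, in which only fixed points may be repeated, such that:

- (F1) in each cycle, every agent likes its successor at least as much as its predecessor;
- (F2) if two adjacent agents each prefer the other to one of their own predecessors, then their transposition is in the collection;
- (F3) each agent $v$ lies in exactly $c_v$ cycles;
- (F4) there are at most two successor relations between any two distinct agents.

Distinct consecutive agents must be adjacent. A GSP is *reduced* if its only even cycles are transpositions.

Giving value $\frac12$ to each successor relation between distinct agents turns a GSP into a stable half-matching [12, Theorem 4.1]. We measure a GSP by this half-matching.

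### 2.3 Earlier Algorithms and Techniques

The $O(n^3)$ bound of [12] rests on an algorithm of Fleiner [10]. Baïou and Balinski [2] introduced bipartite SA. For non-bipartite instances with integer capacities at most $B$, Biró and Fleiner [4] gave an $O(m^3\log B)$ algorithm. Karzanov [17] recently treated integer choice functions in pseudo-polynomial time. The existence and invariance statements that we derive along the way are known from these works.

The two worst-case goals for SF proposed in [12], namely $O(n^2)$ time and efficient minimum regret, can also be reached by a reduction. Replace each edge by two parallel copies, ranked consecutively in the same order at both ends, and double the agent capacities. Stable half-matchings then become solutions of a Stable Multiple Activities instance, to which the algorithms of [5, 6] apply. That route gives no bound in terms of $K$, and is only pseudo-polynomial for general edge capacities.

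Factor-two egalitarian approximations are due to Feder [8, 9] and Gusfield and Pitt [14] for SR, and to Dean and Munshi [7] for SA. Our contribution on this point is the running time in the capacitated setting.

We borrow several techniques. The symmetric bipartite double of an instance is used in [7, 17], and dynamic trees are applied to allocations in [7]. Cutoffs are standard in two-sided markets [1]. Rotations, the reuse of the walk leading to a rotation, and the selection of rotations to minimise regret go back to [13, 15]. Paying equal amounts towards two alternatives is the vertex cover method of Bar-Yehuda and Even [3]. Here those payments also bound the work of the algorithm. Moreover, a test at a single agent (Lemma 4.1) takes the place of the hashing in [7].

## 3 Towards a Description by Cutoffs

### 3.1 Definition of Balanced Pairs

Give each agent $v$ the following *slots*:

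- a *top* slot, of rank $0$ and length $c_v$;
- for each edge $e\ni v$, an *edge* slot of rank $r_v(e)$ and length $u_e$;
- a *bottom* slot, of rank $d_v+1$ and length $c_v$.

Lay these out as consecutive intervals in order of rank, with the top slot at $[-c_v,0]$. Let $L_v$ be the right end of the bottom slot. Each slot $s$ has a *mate* $\bar s$: the two slots of an edge are mates, and so are the top and bottom slots of an agent.

A *cutoff vector* $t$ has entries $t_v\in[0,L_v]$. For a slot $s$ of $v$, let $t(s)$ be the length of the part of $s$ to the left of $t_v$.

Each agent $v$ has two *nodes*, a *proposer* $v^+$ and a *receiver* $v^-$, which are *twins*. If $s$ belongs to $v$ and $\bar s$ to $w$, we also regard $s$ as an *arc* with tail $v^+$ and head $w^-$.

**Definition 3.1 (Balanced Pair).** For cutoff vectors $p$ and $q$, the *flow* on arc $s$ is
$$y(s)=\min\{p(s),q(\bar s)\}.$$
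The pair $(p,q)$ is *balanced* if, for every $v$, the flow out of $v^+$ and the flow into $v^-$ both equal $c_v$. A vector $t$ is *clearing* if $(t,t)$ is balanced.

The pair $(0,L)$ is balanced, with all flow on the top arcs. If $(p,q)$ is balanced, then so is $(q,p)$, because the swap exchanges the flows on $s$ and $\bar s$.

**Lemma 3.2.** *If $t$ is clearing, then setting $x_e=\min\{t(s),t(\bar s)\}$, where $s,\bar s$ are the slots of $e$, gives a stable allocation. The free capacity of $v$ is twice the value of $t$ on its bottom slot. Conversely, every stable allocation $x$ arises from a clearing $t$ in which each $t_v$ lies in the slot of rank $k_v(x)$.*

*Proof.* The top and bottom arcs of $v$ each carry the value of $t$ on the bottom slot. This gives feasibility and the free capacities. If $x_e<u_e$, then $t(s)<u_e$ for the slot $s$ of $e$ at some end $v$. So $t$ vanishes on all later slots of $v$, including the bottom one, and $e$ is dominated at $v$.

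Conversely, let $x$ be stable. If $v$ is saturated and $e$ has rank $k_v(x)$, place $t_v$ at distance $x_e$ into the slot of $e$. Otherwise, place $t_v$ in the bottom slot, at a distance of half the free capacity. Then $t(s)\ge x_e$ for both slots of every edge $e$. Equality holds at any end where $e$ is dominated, and at both ends if $x_e=u_e$. Hence the flow of $(t,t)$ is $x_e$ on both arcs of $e$, and $t$ is clearing. ∎

The next lemma is a form of the classical lattice property. We write $\vee$ and $\wedge$ for the entrywise maximum and minimum.

**Lemma 3.3.** *Let $(p,q)$ and $(p',q')$ be balanced, with flows $y$ and $y'$.*

1. *The pair $(p\vee p',q\wedge q')$ is balanced.*
2. *If $p_v=p'_v$, then $y$ and $y'$ agree on the arcs leaving $v^+$.*
3. *The sum $h_v(p_v)=\sum_s\operatorname{rank}(s)\,y(s)$, taken over the slots of $v$, is a non-decreasing function of $p_v$ on the values that occur in balanced pairs.*

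*Proof.* Let $y''$ be the flow of the pair in part 1. If $p_v\ge p'_v$, then $y''\le y$ on the arcs leaving $v^+$. If $q_w\le q'_w$, then $y''\ge y$ on the arcs entering $w^-$. The same holds with the two pairs exchanged. So each proposer sends at most its capacity and each receiver gets at least its capacity. Both sides have the same total capacity, so equality holds throughout. This proves part 1. It also shows that $y''=y$ at $v^+$ whenever $p_v\ge p'_v$, which gives part 2.

For part 3, let $p_v\ge p'_v$. On slots entirely to the left of $p'_v$ we have $y(s)=y''(s)\le q'(\bar s)=y'(s)$. On slots entirely to its right we have $y(s)\ge0=y'(s)$. At most one slot remains. Hence there is a rank $r$ such that $(\operatorname{rank}(s)-r)(y(s)-y'(s))\ge0$ for every slot $s$ of $v$. Summing proves the claim, since $y$ and $y'$ have the same total at $v^+$. ∎

### 3.2 Pointers and Rotations

Fix a balanced pair $(p,q)$. We think of $v^+$ as standing at $p_v$ and moving right, and of $v^-$ as standing at $q_v$ and moving left. The *current slot* of a node is the slot through which it would move next. It is defined for $v^+$ when $p_v<L_v$, and for $v^-$ when $q_v>0$. Arc $s$ is the *current arc* of a proposer whose current slot is $s$, and of a receiver whose current slot is $\bar s$.

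**Definition 3.4 (Rotation).** An arc $s$ is *live* if $p(s)<q(\bar s)$. Consider a node with current arc $s$.

- If $s$ is live, the node *points* to the head of $s$, and its *reach* is $q(\bar s)-p(s)$.
- Otherwise, it points to the tail of $s$, and its reach is the distance it can still travel in its current slot.

A *rotation* $C$ is a cycle of pointers, and $b(C)>0$ is the least reach of its nodes. To *shift* $C$ by $\eta$ is to move each of its nodes by $\eta$.

A rotation is either a *loop*, consisting of one node that points to itself, or it is *proper* and alternates between proposers and receivers. A shift can never make an arc become live.

**Lemma 3.5.** *Shift a rotation $C$ by $\eta\in[0,b(C)]$.*

1. *If $C$ is proper, the current arcs of its proposers gain $\eta$ units of flow, those of its receivers lose $\eta$, and no other flow changes. If $C$ is a loop, no flow changes. In both cases the pair remains balanced.*
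2. *If $\eta<b(C)$, no pointer changes.*
3. *A node outside $C$ keeps its pointer and reach, unless $C$ is a loop at a receiver and the node is a proposer with the same live current arc. In particular, all other rotations persist.*

*Proof.* Two nodes with the same current arc point to the same node, so at most one of them lies on a rotation. Hence, if $s$ is the current arc of a node of $C$, exactly one of $p(s)$ and $q(\bar s)$ changes. For all other arcs, neither changes.

Throughout the shift, an initially live arc has flow $p(s)$ and any other arc has flow $q(\bar s)$. This gives the stated changes. Each node of a proper rotation meets one gaining arc and one losing arc, so balance is preserved. Part 2 follows from the definition of reach.

A node outside $C$ keeps its position. Its pointer or reach can therefore change only if its current arc is live and is also the current arc of a node of $C$. Both nodes then point to the head of that arc. So the head is the one in $C$, and it points to itself. ∎

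Given a second balanced pair $(p',q')$, define the *lag* of $v^+$ as $\max\{0,p'_v-p_v\}$ and the lag of $v^-$ as $\max\{0,q_v-q'_v\}$. A node is *lagging* if its lag is positive.

**Lemma 3.6.** *A lagging node points to a lagging node.*

*Proof.* By Lemma 3.3(1), we may assume that $p'\ge p$ and $q'\le q$ without changing any lag. For loops there is nothing to prove.

Suppose that a lagging $v^+$ points to $w^-$ along the live arc $s$, and that $q'_w=q_w$. Then $y'\ge y$ on every arc entering $w^-$, strictly so on $s$. This contradicts balance at $w^-$.

Suppose that a lagging $w^-$ points to $v^+$ along an arc $s$ that is not live, and that $p'_v=p_v$. Then $y'\le y$ on every arc leaving $v^+$, and $y'(s)\le q'(\bar s)<q(\bar s)=y(s)$. This contradicts balance at $v^+$. ∎

**Corollary 3.7.** *Let $t$ be clearing. If some rotation of $(t,t)$ contains both nodes of $v$, then all stable allocations agree on the edges at $v$. This applies whenever $v$ is unsaturated under $t$.*

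*Proof.* If a clearing $t'$ had $t'_v\ne t_v$, then exactly one node of $v$ would lag with respect to $(t',t')$, contrary to Lemma 3.6. Now apply Lemmas 3.2 and 3.3(2). If $v$ is unsaturated, then $t_v$ is interior to its bottom slot, and $v^+$ and $v^-$ point to each other. ∎

We may therefore call an agent saturated without naming a stable allocation.

## 4 Computing a Generalised Stable Partition

### 4.1 Closing the Gaps

We start from $(0,L)$ and maintain a balanced pair with $p\le q$. An agent $v$ and its two nodes are *open* if $p_v<q_v$, and *closed* otherwise. For a rotation $C$ of open nodes, let $\delta(C)>0$ be the largest shift, at most $b(C)$, that preserves $p\le q$. A *step* shifts such a rotation by $\delta(C)$.

Although $\delta(C)$ appears to depend on every agent on $C$, it suffices to inspect any one of them.

**Lemma 4.1.** *Let $(p,q)$ be balanced, with $p\le q$.*

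1. *Open nodes point to open nodes.*
2. *Let $C$ be a rotation of open nodes, and let $v$ be any agent with $j\in\{1,2\}$ nodes on $C$. Then*
$$\delta(C)=\min\{b(C),\,(q_v-p_v)/j\}.$$
3. *If $\delta(C)<b(C)$, the step closes every node of $C$, and $C$ remains a rotation under all later steps.*

*Proof.* The open nodes are exactly those that lag with respect to the balanced pair $(q,p)$. So part 1 follows from Lemma 3.6.

By definition, $\delta(C)$ is the minimum of $b(C)$ and the ratios $(q_v-p_v)/j$ of all agents on $C$. If $\delta(C)=b(C)$, part 2 follows at once. Otherwise, after the step, $C$ contains a closed node and is still a rotation by Lemma 3.5(2). By part 1, all its nodes are then closed, so all the ratios equal $\delta(C)$. Closed nodes never move, and $C$ persists by Lemma 3.5(3). ∎

**Algorithm 1** (`CloseGaps`).

1. Set $(p,q)\leftarrow(0,L)$.
2. While some agent is open:
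   - (a) Take any open agent $v$. Follow the pointers from $v^+$ and from $v^-$ to rotations $C$ and $C'$, which may coincide.
   - (b) Choose one of $C$ and $C'$, and perform its step.
   - (c) If the chosen rotation was a loop at a receiver, continue performing steps on that receiver for as long as it is open and points to itself.
3. Return $t=p=q$ and its allocation.

We call an iteration that chooses a receiver loop a *descent*.

Every step closes an agent, takes a node out of a slot, or causes an arc to cease being live. There are only $O(m)$ such events. By Lemmas 3.2, 3.5 and 4.1, the algorithm therefore returns a stable allocation, however the choices are made.

**Example 4.2.** Take three agents with unit capacities, where $a_i$ ranks $a_{i+1}$ first and $a_{i-1}$ second (indices modulo 3). In each of the two iterations, all six nodes form one rotation.

| $(p_v,q_v)$ | $a_i^+$ points to | $a_i^-$ points to | $b$ | $\delta$ |
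|---|---|---|---|---|
| $(0,3)$ | $a_{i+1}^-$ | $a_i^+$ | $1$ | $1$ |
| $(1,2)$ | $a_{i-1}^-$ | $a_{i-1}^+$ | $1$ | $1/2$ |

The cutoffs meet at $3/2$. Every edge gets value $\frac12$, which represents the GSP $(a_1\;a_2\;a_3)$.

### 4.2 Odd Cycles and Half-Integrality

**Lemma 4.3.** *Suppose that all capacities are integers. Then all cutoffs in Algorithm 1 are multiples of $\frac12$, and the output has integer free capacities. Its non-integral edges form vertex-disjoint odd cycles, on which all stable allocations agree. Each cycle can be oriented so that every agent $v$ on it is saturated and has its outgoing edge $\{v,f(v)\}$ as its worst edge of positive value.*

*Proof.* Call a step a *half-step* if $\delta(C)\in\mathbb Z+\frac12$, $\delta(C)<b(C)$, and $C$ contains the twin of each of its nodes. We show by induction that an agent has integer cutoffs unless a half-step has closed it.

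Let $z$ be an open node. Its reach is an integer unless the mate $s$ of its current slot has a non-integer cutoff in its interior. In that case the owner $w$ of $s$ was closed by a half-step. By Lemma 4.1(3), $w^+$ lies on a proper rotation of closed nodes. But its current slot is $s$, so it points to a node of the agent of $z$, a contradiction.

Thus $b(C)$ is an integer in the next step. If $\delta(C)$ is not, then Lemma 4.1(2) forces $j=2$ for every agent on $C$, and the step is a half-step. This completes the induction. The free capacities are integers by Lemma 3.2.

Now let $C$ be the rotation of a half-step. For an agent $v$ on $C$, let $s_v$ be the slot containing $t_v$, and let $f(v)$ be the owner of $\bar s_v$. Both nodes of $v$ have current slot $s_v$, so $v^+$ points to $f(v)^-$ and $v^-$ points to $f(v)^+$. Hence $f$ permutes the agents of $C$ in a single cycle. Its length is odd, since the pointers lead from $v^+$ to $v^-$.

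If the length is 1, then $s_v$ is a bottom slot. Otherwise every $s_v$ is a live edge arc, and $\{v,f(v)\}$ has value $t(s_v)\in\mathbb Z+\frac12$. As $t$ vanishes on the later slots, $v$ is saturated and uses no worse edge. Every edge not of this form has integer values of $t$ on both slots, and so is integral. Invariance follows from Corollary 3.7. ∎

**Corollary 4.4.** *For an SF instance, the output of Algorithm 1 is the half-matching of a reduced GSP.*

*Proof.* Take a transposition for each edge of value 1 and a fixed point for each unit of free capacity. For each odd cycle, take the cyclic permutation in which $f(v)$ is the predecessor of $v$. Conditions F3 and F4 are immediate. F1 holds because $\{v,f(v)\}$ is the worst edge that $v$ uses. An edge that is not a transposition is dominated at one end. That agent has no fixed point and no worse partner, which gives F2. ∎

## 5 Choosing Rotations

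Fix a clearing vector $t^*$, and measure lags with respect to $(t^*,t^*)$. The lags of $v^+$ and $v^-$ sum to at least $q_v-p_v$. So, by Lemma 3.6, one of the two rotations found in each iteration consists of lagging nodes. The following rules exploit this without knowing which one it is.

### 5.1 Depth and Egalitarian Cost

We use two *penalties* of the form $G(p)=\sum_v g_v(p_v)$.

- For the *depth penalty*, $g_v(p_v)=\sum_s p(s)/\operatorname{length}(s)$, summed over the edge slots of $v$.
- For the *cost penalty*, $g_v=h_v$ if $v$ is saturated, and $g_v=0$ otherwise.

In both cases, $g_v(0)=0$ and $g_v$ is non-decreasing on the values that occur in balanced pairs. During a shift of $C$, the penalty grows at a constant rate $\sigma(C)\ge0$, which is zero for receiver loops. For the cost penalty, these facts follow from Lemmas 3.3(3) and 3.5(1).

**Price rule.** The *price* of an open rotation $C$ is $\sigma(C)\delta(C)$. Each rotation holds a *credit*, which is initially zero. In each iteration, find the least $\lambda\ge0$ such that, after paying $\lambda$ to $C$ and $\lambda$ to $C'$, one of them has credit at least its price. Choose that rotation. If $C=C'$, it receives both payments. Once a rotation has been shifted, any later rotation on the same nodes counts as new.

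**Theorem 5.1.** *For either penalty, the price rule returns a vector $t$ with $G(t)\le2G(t^*)$ for every clearing $t^*$.*

*Proof.* Each step increases $G$ by its price, and this is covered by its credit. Hence $G(t)\le2\sum\lambda$, summed over the iterations. We show that $\sum\lambda\le G(t^*)$.

Shifting a rotation $C$ by any $\eta<b(C)$ changes no pointer and no lag outside $C$. Applying Lemma 3.6 after each such shift gives two facts:

- The number $\ell(C)=\min\{\operatorname{lag}(z),b(C)\}$ is the same for all $z\in C$.
- If the pointers lead to $C$ from a lagging node outside $C$, then $\ell(C)=b(C)$.

Put $\theta(C)=\min\{1,\ell(C)/\delta(C)\}$. While $C$ waits to be shifted, $\ell(C)$ and $\sigma(C)$ are constant and $\delta(C)$ cannot increase. So $\theta(C)$ cannot decrease.

Consider an iteration with agent $v$, and let $\Delta=q_v-p_v$. If the pointers lead from $z\in\{v^+,v^-\}$ to the rotation $D$, then
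$$\theta(D)\ge\min\{1,\operatorname{lag}(z)/\Delta\}.$$
For $z\notin D$, this follows from the second fact. For $z\in D$, it follows from the first fact and $\delta(D)\le\min\{b(D),\Delta\}$. The two lags sum to at least $\Delta$, so $\theta(C)+\theta(C')\ge1$.

Charge $\theta(C)\lambda$ to $C$ and $\theta(C')\lambda$ to $C'$. The total charge over all iterations is then at least $\sum\lambda$. Just after the last positive payment to a rotation $C$, its credit is at most its price, by the minimality of $\lambda$. Taking $\theta$ and $\delta$ at that moment, the total charge to $C$ is at most
$$\theta(C)\,\sigma(C)\,\delta(C)\le\sigma(C)\,\ell(C)=\sum_{v^+\in C}\bigl(g_v(p_v+\ell(C))-g_v(p_v)\bigr).$$

Finally, fix $v$. Each non-degenerate interval $[p_v,p_v+\ell(C)]$ that occurs here lies in $[0,t^*_v]$. By Lemma 4.1(3), $v^+$ can lie on a later open rotation only if $C$ has been shifted by $b(C)\ge\ell(C)$. So these intervals do not overlap, and the increments of $g_v$ over them sum to at most $g_v(t^*_v)$. Summing over $v$ completes the proof. ∎

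**Corollary 5.2.** *With the depth penalty, $G(t)\le2K$. With the cost penalty, the output has at most twice the egalitarian cost of any stable allocation.*

*Proof.* By Lemma 3.2, an allocation of depth $K$ has a clearing vector with depth penalty at most $K$. The cost penalty of a clearing vector is the part of the egalitarian cost borne by saturated agents. The remaining part is non-negative and, by Corollary 3.7, the same for all stable allocations. ∎

### 5.2 Regret

The *height* of a rotation is the largest rank of a current slot among its proposers that belong to saturated agents. It is zero if there are no such proposers.

**Theorem 5.3.** *If every iteration chooses a rotation of least height among $C$ and $C'$, then the output has minimum regret among all stable allocations.*

*Proof.* Let $x^*$ have minimum regret $R$, and take $t^*$ from Lemma 3.2. A lagging proposer of a saturated agent $v$ has a current slot of rank at most $k_v(x^*)\le R$. One of $C$ and $C'$ consists of lagging nodes, so the chosen rotation has height at most $R$. Thus no proposer of a saturated agent ever moves within a slot of rank greater than $R$, and the edges of those slots get value zero. By Corollary 3.7, unsaturated agents have the same partners as in $x^*$. ∎

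## 6 Complexity Results

### 6.1 Implementing the Algorithm

Call an arc *touched* if it is a top arc or has been the current arc of its tail. Only touched arcs carry flow. Let $N\ge n$ be the number of touched arcs at termination. Always $N=O(m)$. At each agent, every touched arc other than the top arc and the last one is an edge slot that the proposer has crossed completely. So, under the price rule with the depth penalty,
$$N\le G(t)+2n\le4K.\tag{1}$$

**Lemma 6.1.** *There are $O(N)$ iterations. Outside descents, nodes exhaust their reach $O(N)$ times in total. A descent of $w^-$ ends at $\max\{p_w,q_w^\circ\}$, where $q_w^\circ$ is defined as follows: among the arcs entering $w^-$ with positive flow, take the arc $s$ whose mate has the largest rank, and add $y(s)$ to the left end of $\bar s$.*

*Proof.* Outside descents, the current arc of every moving node is touched, since a receiver on a proper rotation has positive flow on its current arc. When a reach is exhausted, that arc ceases to be live or is left behind by one of its ends. This happens at most three times per arc. Every iteration other than a descent exhausts a reach or closes an agent.

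No receiver points to itself initially, and after its descent a receiver is closed or points elsewhere. It can begin to point to itself only by leaving a slot during a proper rotation. So there are at most $N$ descents.

Finally, if $s$ is the current arc of $w^-$, then $w^-$ points to itself exactly when $y(s)<q(\bar s)$. This is equivalent to $q_w>q_w^\circ$. A descent changes no flow, so it cannot pass $q_w^\circ$. It stops there unless it meets $p_w$ first. ∎

**Lemma 6.2.** *For SF, Algorithm 1 with any rule of Section 5 can be implemented in $O(m)$ time, or in $O(N\log(1+c_{\max}))$ time. For the cost and regret rules, we assume that the saturated agents are known.*

*Proof.* A pointer, reach or flow can be computed from the cutoffs in constant time. We store the walks from $v^+$ and $v^-$, up to their first repetition, in two double-ended queues with membership marks. When a walk closes up, we scan its rotation once. We record $b$, the rate $\sigma$ or the height, the credit, and one agent with its number of nodes on the rotation. If both walks end in the same rotation, they share this record. By Lemma 4.1(2), each choice then takes constant time.

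After an iteration that moves $C$, we repair the queues as follows.

1. Delete the nodes of $C$ from the back of each queue that ends in $C$. By Lemma 3.5(3), only nodes in $C$ or pointing into $C$ have changed their pointers. So each queue is still a walk.
2. Delete closed nodes from the front of each queue. By Lemma 4.1(1), all remaining nodes are open.
3. If both queues are non-empty, then neither node of $v$ was on $C$. So $v$ is still open and the fronts are unchanged. If exactly one queue is empty, restart it at the twin of the first node of the other. If both are empty, restart them at the nodes of any open agent.
4. Extend each unfinished walk to its first repetition.

A node leaves a queue only because it has just moved or is closed, and closed nodes are never inserted. The total work is therefore $O(n+\sum|C|)$, summed over the iterations.

Descents contribute $O(N)$ to this sum. In any other iteration, at least half the nodes of $C$ are proposers, and each advances by at least $\frac12$ by Lemma 4.3. These iterations therefore contribute at most $4\sum_v t_v$. Since $c_v\le d_v$, we have $\sum_v t_v\le2\sum_v\min\{t_v,d_v\}\le2N$.

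It remains to find where each descent ends. Scanning leftwards costs $O(m)$ in total. Alternatively, keep the arcs with positive flow into $w^-$ in a binary heap, keyed by the rank of their mates. The heap has $O(c_w)$ elements, because flows are multiples of $\frac12$. Each proper rotation through $w^-$ causes at most one insertion and one deletion of the maximum. This gives the second bound. The GSP is read off from the touched arcs in $O(N)$ time. ∎

With general capacities, a long rotation may exhaust only one reach, so we cannot afford to traverse it. We use the dynamic trees of Sleator and Tarjan [21]. They maintain a rooted forest on $O(n)$ nodes with real edge costs, and support the following operations deterministically in $O(\log n)$ amortised time:

- linking, cutting, finding a root, and reading the cost of an edge;
- finding a minimum-cost edge on a path to a root, or adding a constant to all costs on that path;
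- with the standard augmentation, returning the sum or maximum of fixed edge labels on that path.

**Lemma 6.3.** *For SA, Algorithm 1 with any rule of Section 5 can be implemented in $O(N\log n)$ time. For the cost and regret rules, we assume that the saturated agents are known.*

*Proof.* Represent a cutoff by a slot and an offset, so that $L_v$ need not be computed. The gap in Lemma 4.1(2) can restrict a shift only when both nodes of the agent have the same current slot, and it is then a difference of offsets.

We keep a forest consisting of some of the non-loop pointers, with the reaches as costs. A root stores its cutoff. Every other node stores the position at which its reach would be exhausted, from which its cutoff can be recovered. The contribution of a pointer to the rate or height of a proper rotation depends only on its arc and direction, and is stored as a label.

To follow the pointers from a node, find its root $z$. If $z$ points into another tree, link it and repeat. Otherwise, the rotation $C$ consists of the pointer of $z$ and the tree path from its target back to $z$. Path queries give $b(C)$ and the rate or height. To test whether the twin of $z$ lies on $C$, temporarily add 1 along the path and see whether the cost at the twin changes. Lemma 4.1(2), applied to the agent of $z$, then gives $\delta(C)$. The credit is stored at $z$, which remains a root while $C$ waits.

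Outside descents, we shift $C$ by subtracting $\delta(C)$ along the path, moving $z$, resetting its credit, and cutting the edges whose cost has become zero. By Lemma 3.5, the remaining forest is correct.

For descents, each receiver $w^-$ has a heap keyed by the rank of the mate. An arc entering $w^-$ is inserted when it is first touched. During a descent we inspect the maximum arc, and cut its tail from the forest if the tail is linked along that arc. If the arc has zero flow, we delete it and repeat. Otherwise it determines $q_w^\circ$.

Unless the descent closes $w$, the mate of each deleted arc lies to the right of the new $q_w$. Such an arc never again carries flow or is live. Every proposer affected by a descent, in the sense of Lemma 3.5(3), has its current arc inspected. The proposers that are cut were pointing to a loop, so no waiting rotation is disturbed.

By Lemma 6.1, there are $O(N)$ iterations, heap operations and cuts. The number of links exceeds the number of cuts by at most $2n$. Open agents are found by one pass through the agents, and the edges of positive value are read off from the touched arcs. The total time is $O(N\log n)$. ∎

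### 6.2 The Main Result and Near-Feasible Stable Matchings

**Theorem 6.4.** *In the input model of Section 2.1, there are deterministic algorithms with the following guarantees.*

1. *For an SF instance, a reduced GSP can be computed in $O(K\log(1+c_{\max}))$ time, or alternatively in $O(m)$ time.*
2. *For an SA instance, a stable allocation can be computed in $O(K\log n)$ time with unit-cost arithmetic. For integer capacities it is half-integral, its non-integral edges form vertex-disjoint odd cycles, and it is integral if any stable allocation is.*
3. *In $O(m)$ time for SF, and $O(m\log n)$ time for SA, the output can additionally be required to have either minimum regret or at most twice the minimum egalitarian cost, among all stable allocations.*

*Proof.* For parts 1 and 2, use the price rule with the depth penalty. The running times follow from (1) and Lemmas 6.2 and 6.3. The form of the output follows from Lemma 4.3 and Corollary 4.4.

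For part 3, a first run identifies the saturated agents, by Corollary 3.7. A second run uses the rule of Theorem 5.3, or the cost penalty and Corollary 5.2. In both runs, $N=O(m)$. ∎

For a solvable SF instance, the output is a stable matching, so part 3 also covers minimum-regret and egalitarian stable matchings. The worst-case bound of $O(n^2)$ for SF is optimal, since finding a stable marriage deterministically already needs $\Omega(n^2)$ list and rank lookups [19].

The near-feasibility theorem of [12], which takes $O(n^3)$ time when no GSP is given, improves accordingly. We use the same rounding as [12].

**Corollary 6.5.** *Suppose that all capacities are integers. Within the times of Theorem 6.4(1) for SF and 6.4(2) for SA, one can compute non-negative integer capacities $c'$ and an integral allocation that is stable for them, such that*
$$|c'_v-c_v|\le1\ \text{ for all } v,\qquad \sum_v(c'_v-c_v)\in\{0,1\},\qquad \sum_v|c'_v-c_v|\le n/3.$$

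*Proof.* On each odd cycle, choose an agent and a sign, using the signs $+,-,+,\dots$ in turn. Change the edge values by $\pm\frac12$ alternately around the cycle, so that both edges at the chosen agent get the chosen sign. Change that agent's capacity by 1 in the same direction. The three bounds follow because the cycles are disjoint.

An edge that is now below its capacity was below it before, and was dominated at some end $v$. The edges that $v$ ranks lower had value zero and are unchanged, and $v$ is still saturated. So the edge is still dominated at $v$. ∎

### 6.3 Random Instances

In random SR instances, the total rank of a stable matching is of order $n^{3/2}$ [20], and Mertens [18] gave an implementation with average running time of that order. The following estimate allows arbitrary capacities.

**Theorem 6.6.** *Consider an SF instance with independent, uniformly random complete preference lists and capacities at most $c=c(n)$. With probability $1-o(1)$ we have $K=O(n^{3/2}\sqrt c)$, and hence a reduced GSP is computed in $O(n^{3/2}\sqrt c\,\log(1+c))$ time.*

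*Proof.* Let each agent rank the others in increasing order of independent uniform scores in $[0,1]$. Take any stable allocation $x$. Let $\tau_v$ be the score that $v$ gives its worst partner, with $\tau_v=1$ if $v$ is unsaturated. For $j\ge0$, put
$$\rho_j=12\cdot2^j\sqrt{c/n},\qquad T_j=\{v:\tau_v>\rho_j\}.$$
The set $T_j$ is empty if $\rho_j\ge1$.

Suppose that $\rho_j<1$. The pairs whose two scores are both at most $\rho_j$ form a random graph $H_j$ with independent edges of probability $\rho_j^2$. An edge of $H_j$ inside $T_j$ is dominated at neither end, so it has value 1. Therefore any $h$ agents of $T_j$ span at most $ch/2$ edges of $H_j$.

Let $h=\lceil n/3^j\rceil+1$. A fixed set of $h$ agents spans at least $72c(4/3)^jh$ edges in expectation. By the Chernoff bound, it spans at most $ch/2$ edges with probability at most $\exp(-9(4/3)^jh)$. There are at most $(en/h)^h\le\exp(4(4/3)^jh)$ such sets. Moreover $4^j<n$, so $h\ge n^{1/5}$ and there are $O(\log n)$ relevant values of $j$. With probability $1-o(1)$, it follows that $|T_j|\le2n/3^j$ for all $j$.

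Since $n\rho_0\ge12\sqrt n$, a second Chernoff bound shows that, with probability $1-o(1)$, no agent gives more than $2n\rho_j$ scores of at most $\rho_j$, for any $j$. Every $v\notin T_j$ then has $k_v(x)\le2n\rho_j$. Hence
$$K\le2n^2\rho_0+\sum_{j\ge0}\frac{2n}{3^j}\cdot2n\rho_{j+1}=O(n^2\rho_0)=O(n^{3/2}\sqrt c).$$
The running time follows from Theorem 6.4(1). ∎

This running time is sublinear in the input size whenever $c=o(n/\log^2n)$.

## 7 Conclusion

A single deterministic procedure computes GSPs and non-bipartite stable allocations, in time governed by the depth of the shallowest stable solution. With other rules for choosing rotations, it gives minimum regret or a 2-approximate egalitarian solution, in linear time for SF and near-linear time for SA. By Feder's reduction [8], a smaller constant factor would carry over to Vertex Cover.

We leave three questions open. The factor $\log(1+c_{\max})$ comes only from finding the worst arc held by a receiver, and it would be interesting to remove it. Our bounds in terms of $K$ use rank lookups, and we do not know whether they hold when lists can only be read from the top. Finally, we do not know whether SA with arbitrary capacities can be solved in $O(m)$ time.
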